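# Efficient Multiple Testing in Finite Mixture of Regressions: High Dimensions, Unknown Order and Inconsistent Selection

Claude

*Autonomous unpublished manuscript*

**Abstract**

Data splitting is known to control the family-wise error rate in a sparse finite mixture of regressions when the dimension is fixed, the order is known and the model selector is consistent. We remove these three requirements and obtain guarantees that are uniform in the parameter. Let $n$ be the sample size, $d$ the number of covariates and $s$ the number of non-zero slopes. For general light-tailed kernels and designs, we construct valid tests when $s\log^2(dn)=o(\sqrt n)$. For Gaussian models, an inverse regression method avoids the quadratic bias responsible for this restriction. It attains the Fisher information bound and controls the family-wise error rate when $s\log(dn)=o(n)$ and the design covariance is known, or when $sk\log^3(dn)=o(n)$ and the unknown precision matrix has $k$-sparse rows. The order of the first threshold is sharp: beyond it, the smallest detectable coefficient changes from order $n^{-1/2}$ to order $n^{-1/4}$.

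KEY WORDS: Data splitting, Family-wise error rate, Fisher information, Inverse regression, Uniform inference.

## 1 INTRODUCTION

A finite mixture of regressions (FMR) describes a population made of unobserved subgroups, each with its own regression of a response $Y$ on covariates $X\in\mathbb R^d$. A basic question is which covariates matter in which subgroup. When $d$ is large, the hypotheses are usually chosen from the data, and the tests must allow for that choice.

Khalili and Vidyashankar (2018) addressed this question by data splitting, in the spirit of Wasserman and Roeder (2009). They select a sub-model on half of the data and refit it on the other half. Their Theorem 1 gives asymptotic normality at rate $\sqrt{n/2}$ and asymptotic control of the family-wise error rate (FWER). It assumes a fixed $d$, a known order $K$, a fixed true parameter and a selector that finds the active set with probability tending to one. Such consistency cannot hold uniformly when coefficients may be small (Leeb and Pötscher, 2003). They left growing dimension and unknown order as open problems.

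Some high-dimensional results are available. Wang et al. (2015) treat a symmetric two-component model with known variance. The closest work to ours is Zhang et al. (2020), which gives confidence intervals and false discovery rate control for two normal components with Gaussian covariates. It assumes a known common variance, a large signal-to-noise ratio, a good starting value and a precision matrix of bounded $\ell_1$ norm. Its normal limit for a coefficient has effective sample size of order $n/\log n$ and requires $s^{3/2}=o(\sqrt n)$, up to logarithms. Javanmard et al. (2025) debias normal mixtures of experts of any known order. They assume an initial estimator with squared $\ell_1$ error $o(n^{-1/2})$, which at the usual rate requires $s^2=o(\sqrt n)$. For unknown order, Khalili et al. (2026) prove selection consistency with fixed $d$ under a minimum-signal condition, and Gan et al. (2026) combine likelihood ratio tests over candidate orders.

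Debiasing a nonlinear model ordinarily leaves a bias quadratic in the initial error, of order $s\log(d)/n$. Our main observation is that this term can be avoided in a Gaussian FMR. The part of a regression function missed by the initial fit is itself normal, so it is absorbed exactly by the variance of that component. The missed coefficients are then recovered by one least squares regression of the covariates on $K$ scores. Our contributions are as follows.

1. For general kernels and designs, with $d\gg n$ and $K$ unknown, we prove uniform asymptotic normality and FWER control for an arbitrary selector (Theorem 1). No minimum signal, starting value, large signal-to-noise ratio or structure on the precision matrix is needed.

2. For Gaussian models, we prove the same conclusions at nearly linear sparsity, with the inverse Fisher information of the whole sample as limiting variance (Theorem 2 and Corollary 1).

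3. We show that the sparsity range obtained for known design covariance has the optimal order (Theorem 3).

Section 2 fixes notation, and Section 3 gives the methods and results. Section 4 discusses computation, and Section 5 concludes. Appendix A lists the regularity conditions and Appendix B contains the proofs.

## 2 DEFINITIONS, NOTATIONS AND TERMINOLOGY

We observe $n$ independent copies of $(X,Y)$, where $Y$ given $X=x$ has density

$$f(y;x,\Psi)=\sum_{j=1}^K\pi_j\,h(y;\beta_{j0}+x^\top\beta_j,\phi_j).\tag{1}$$

The link function is absorbed into the known kernel $h(y;\eta,\phi)$, and $\phi$ is dropped if there is no dispersion parameter. Write $\Psi=(\pi,\phi,\beta_0,B)$ with $B=(\beta_1,\dots,\beta_K)$, and let $q(\Psi)$ count the non-zero entries of $B$.

**Definition 1** *Fix an integer $\bar K$. The class $\Theta(c)$ consists of all $\Psi$ of order $K\le\bar K$ such that, for all $j$ and all $j'\ne j$,*

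$$\pi_j\ge c,\quad c\le\phi_j\le 1/c,\quad \|(\beta_{j0},\beta_j)\|\le 1/c,\quad \|(\beta_{j0},\beta_j,\phi_j)-(\beta_{j'0},\beta_{j'},\phi_{j'})\|\ge c .$$

*For a fixed $c_0\in(0,1/2]$, put $\Theta_s=\{\Psi\in\Theta(c_0):q(\Psi)\le s\}$ and $\Theta^+=\Theta(c_0/2)$.*

The true parameter $\Psi_0$ lies in $\Theta_s$, with $s\ge1$. The constant $c_0$ may be arbitrarily small, and non-zero slopes may be arbitrarily close to zero. Norms are Euclidean or operator norms unless marked otherwise.

Let $\rho(\Psi,\Psi')=1$ if the orders differ. Otherwise, let $\rho(\Psi,\Psi')$ be the minimum of $1\wedge\|\Psi-\Psi'\|$ over relabellings. Distances use all $K$ weights and derivatives use the first $K-1$; the distinction affects only constants.

The density (1) depends on $(x,\Psi)$ through $\zeta=(\pi,\phi,\eta_1,\dots,\eta_K)$, where $\eta_j=\beta_{j0}+x^\top\beta_j$. This is a linear function of $\Psi$, written $\zeta=D(x)\Psi$. Define

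$$g(y;\zeta)=\nabla_\zeta\log f(y;\zeta),\qquad \mathcal J(\zeta)=\int gg^\top f,\qquad I(\Psi)=E\{D(X)^\top\mathcal J(D(X)\Psi)D(X)\}.$$

Let $v^0_{jl}$ be the diagonal entry of $I(\Psi_0)^{-1}$ belonging to $\beta_{jl}$. It is the information bound in the model with known order and all $d$ covariates.

Split the data into $\mathcal D_1$ of size $n_1$ and $\mathcal D_2$ of size $N=n-n_1\ge n/2$. Put

$$L_n=\log(dn),\qquad r_n=(sL_n/n_1)^{1/2},\qquad z_m=\Phi^{-1}\{1-\alpha/(2m)\},$$

where $\alpha\in(0,1)$ is fixed and $\Phi=1-\bar\Phi$ is the standard normal distribution function.

Both $d$ and $s$ may grow with $n$. **All limits are uniform** over $\Psi_0\in\Theta_s$ and over covariate laws satisfying the stated conditions with fixed constants. The letters $c,C$ denote positive constants free of $n$, $d$ and $s$.

**Definition 2** *A pilot is an estimator $\hat\Psi$, of order $\hat K$, computed from $\mathcal D_1$. It has rate $\varepsilon_n$ if $P\{\rho(\hat\Psi,\Psi_0)\le\varepsilon_n\}\to1$. It is accurate if, for some $C$, it has rate $Cr_n$ and $P\{q(\hat\Psi)\le Cs\}\to1$.*

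An accurate pilot may omit active covariates and include inactive ones. We label the true components by their best match with the pilot. In error statements, the event $\hat K\ne K$ counts as an error.

## 3 HYPOTHESIS TESTING WITHOUT MODEL SELECTION CONSISTENCY

Let $\mathcal G\subseteq\{1,\dots,\hat K\}\times\{1,\dots,d\}$ be any non-empty family chosen from $\mathcal D_1$. It may be the output of any selector, or the set of all pairs. We test

$$H_{0,jl}:\beta_{jl}=0,\qquad (j,l)\in\mathcal G .$$

Each method below produces estimates $\tilde\beta_{jl}$ and variances $\hat v_{jl}$, and rejects $H_{0,jl}$ when

$$\sqrt N\,|\tilde\beta_{jl}|/\hat v_{jl}^{1/2}\ge z_{|\mathcal G|}.\tag{2}$$

Write $t_{jl}=\sqrt N(\tilde\beta_{jl}-\beta^0_{jl})/\hat v_{jl}^{1/2}$. If a step of a method is undefined, its output may be chosen arbitrarily. The proofs show that this has vanishing probability.

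### 3.1 Data splitting method for general models

The first method is a one-step correction of the pilot, following Zhang and Zhang (2014) and van de Geer et al. (2014). The program in Step 2 adapts that of Javanmard and Montanari (2014) to the conditional information of the whole mixture.

**Algorithm 1**

**Step 1:** Compute $\hat\Psi$ and $\mathcal G$ from $\mathcal D_1$. For $i\in\mathcal D_2$ put $D_i=D(X_i)$, and let $\hat I=N^{-1}\sum_iD_i^\top\mathcal J(D_i\hat\Psi)D_i$.

**Step 2:** For $a=(j,l)$, let $e_a$ be the coordinate vector of $\beta_{jl}$. Let $u_a$ minimize $u^\top\hat Iu$ subject to

$$\|\hat Iu-e_a\|_\infty\le\lambda:=C_0\sqrt{L_n/N},\qquad \max_i\|D_iu\|\le\Lambda:=C_0\sqrt{L_n}.$$

**Step 3:** Set $\tilde\beta_{jl}=\hat\beta_{jl}+N^{-1}\sum_iu_a^\top D_i^\top g(Y_i;D_i\hat\Psi)$ and $\hat v_{jl}=u_a^\top\hat Iu_a$. Apply (2).

**Theorem 1** *Assume (RC1)–(RC3) of Appendix A. Let the pilot be accurate and let $C_0$ be a sufficiently large constant. If $\sqrt n\,sL_n^2=o(n_1)$ and $L_n^6=o(n)$, then the following hold.*

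*(i) Asymptotic normality:* $\ \max_{j,l}\sup_x|P(t_{jl}\le x\mid\mathcal D_1)-\Phi(x)|\to0$ *in probability.*

*(ii) FWER control:*

$$\limsup_{n\to\infty}\ \sup_{\Psi_0\in\Theta_s}P\Big(\max_{(j,l)\in\mathcal G}|t_{jl}|\ge z_{|\mathcal G|}\Big)\le\alpha .$$

*In particular, rule (2) asymptotically controls the FWER at level $\alpha$.*

*(iii) Variance bound:* $\ \max_{j,l}\hat v_{jl}/v^0_{jl}\le1+o_P(1)$.

Part (ii) also gives simultaneous confidence intervals.

### 3.2 Inverse regression method for Gaussian models

In the *Gaussian model*, $h$ is the $N(\eta,\phi)$ density and $X\sim N(0,\Sigma)$, where the eigenvalues of $\Sigma$ lie in $[1/M,M]$. Put $\Omega=\Sigma^{-1}$. Conditions (RC1)–(RC3) then hold automatically, as shown in Appendix A.

Let $V$ be a $d\times r$ matrix with orthonormal columns, where $r=0$ is allowed. At the true parameter, define

$$U=V^\top X,\qquad A=(a_1,\dots,a_K)=(V^\top\Sigma V)^{-1}V^\top\Sigma B,\qquad \Delta=(\delta_1,\dots,\delta_K)=B-VA,$$

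$$\tau_j=\phi_j+\delta_j^\top\Sigma\delta_j,\qquad \Sigma^\perp=\Sigma-\Sigma V(V^\top\Sigma V)^{-1}V^\top\Sigma .$$

For $\vartheta=(\pi,\tau,\beta_0,A)$, let $S(u,y;\vartheta)\in\mathbb R^K$ be the score for the intercepts:

$$S_j(u,y;\vartheta)=\frac{\pi_jh(y;\beta_{j0}+a_j^\top u,\tau_j)}{f(y;u,\vartheta)}\cdot\frac{y-\beta_{j0}-a_j^\top u}{\tau_j}.$$

**Lemma 1** *For every $V$, the pair $(U,Y)$ follows a Gaussian FMR with parameter $\vartheta$. On an enlarged probability space,*

$$X=\Sigma V(V^\top\Sigma V)^{-1}U+\Sigma\Delta T+X^\circ,\tag{3}$$

*where $X^\circ\sim N(0,\Sigma^\perp)$ is independent of $(U,Y)$, the vector $T\in\mathbb R^K$ has bounded moments of every order, and $E(T\mid U,Y)=S(U,Y;\vartheta)$.*

Thus the reduced model is correctly specified however $V$ was selected, and $E(X\mid U,Y)$ is linear in $(U,S)$. The lemma is a mixture version of the identities behind Stein (1981) and the inverse regression of Li (1991).

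Let $\hat\Omega$ be computed from $\mathcal D_1$, with $\hat\Omega=\Omega$ if $\Sigma$ is known. A subscript $l$ on a matrix denotes its $l$th row, written as a column.

**Algorithm 2**

**Step 1:** Compute $\hat\Psi$, $\hat\Omega$ and $\mathcal G$ from $\mathcal D_1$. Let $V$ be an orthonormal basis of the span of $\hat\beta_1,\dots,\hat\beta_{\hat K}$.

**Step 2:** Fit an FMR of order $\hat K$ to $(U_i,Y_i)_{i\in\mathcal D_2}$ by maximum likelihood over the $r$-covariate version of $\Theta^+$. Label it to match the pilot. Call the estimate $\tilde\vartheta$ and its slope matrix $\tilde A$.

**Step 3:** Let $\mathbf X$ and $\mathbf S$ have rows $X_i^\top$ and $S(U_i,Y_i;\tilde\vartheta)^\top$, $i\in\mathcal D_2$. Set

$$\tilde B=V\tilde A+\hat\Omega\,\mathbf X^\top\mathbf S(\mathbf S^\top\mathbf S)^{-1}.\tag{4}$$

**Step 4:** Let $\hat J=\mathbf S^\top\mathbf S/N$. Let $\hat C_j$ be the $a_j$ block of the inverse of the average outer product of the full score vectors from Step 2. Let $N\hat\sigma_l^2$ be the residual sum of squares from regressing $\hat\Omega_l^\top X_i$ on $U_i$. Apply (2) with

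$$\hat v_{jl}=\hat\sigma_l^2(\hat J^{-1})_{jj}+V_l^\top\hat C_jV_l .$$

**Theorem 2** *In the Gaussian model, let the pilot have any rate $\varepsilon_n\to0$. Suppose that $P(\max_l\|\hat\Omega_l-\Omega_l\|\le\omega_n)\to1$, where*

$$\omega_n\to0,\qquad \omega_n\varepsilon_n\sqrt{nL_n}\to0,\qquad L_n^3=o(n).$$

*Then Algorithm 2 satisfies (i) and (ii) of Theorem 1, and $\max_{j,l}|\hat v_{jl}/v^0_{jl}-1|\to0$ in probability.*

There is no condition on $\sqrt n\,\varepsilon_n^2$. When $\Sigma$ is known, consistency of the pilot at any speed suffices.

### 3.3 Examples of accurate pilots

**1. BIC-type pilot.** Let $\Theta_n$ be the set of points of $\Theta^+$ with all coordinates in $n^{-2}\mathbb Z$. With $\ell$ the log-likelihood of $\mathcal D_1$, put

$$\hat\Psi=\operatorname*{argmin}_{\Psi\in\Theta_n}\{-2\ell(\Psi)+16\,q(\Psi)L_n\}.\tag{5}$$

The penalty is of extended BIC type (Chen and Chen, 2008), and the analysis follows Barron and Cover (1991). Neither $s$ nor $K$ is an input.

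**Proposition 1** *Under (RC1)–(RC3), if $r_n\to0$, then (5) is accurate.*

**2. Thresholding pilot.** Consider the Gaussian model with known $\Sigma$. The marginal law of $Y$ is a normal mixture with means $\beta_{j0}$ and variances $\tau_j=\phi_j+\beta_j^\top\Sigma\beta_j$. Suppose that this law belongs to the covariate-free class $\Theta(c_1)$ for a fixed $c_1>0$. The only additional restriction is that the pairs $(\beta_{j0},\tau_j)$ are separated.

Fit this mixture to the responses in $\mathcal D_1$ by (5), with no slopes and with $c_1$ in place of $c_0$. Compute (4) on $\mathcal D_1$ with $r=0$ and this fit. Obtain $\hat B$ by setting to zero all entries smaller than $C_0\sqrt{L_n/n_1}$ in absolute value. Finally, put $\hat\phi_j=\hat\tau_j-\hat\beta_j^\top\Sigma\hat\beta_j$.

**Proposition 2** *In this setting, if $r_n\to0$ and $C_0$ is large enough, the thresholding pilot is accurate.*

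Arpino and Venkataramanan (2023) use a related thresholding idea for non-symmetric two-component mixtures.

The pilot needs only a vanishing fraction of the data, so splitting has no first-order cost.

**Corollary 1** *Use the pilot (5) with $n_1=\lceil n\xi_n^{1/4}\rceil$. In each case below, if $\xi_n\to0$, then $N/n\to1$ and conclusions (i)–(iii) hold.*

*(a) Algorithm 1 under (RC1)–(RC3), with $L_n^6=o(n)$ and $\xi_n=sL_n^2/\sqrt n$.*

*(b) Algorithm 2 in the Gaussian model with known $\Sigma$, with $L_n^3=o(n)$ and $\xi_n=sL_n/n$.*

*(c) Algorithm 2 in the Gaussian model with unknown $\Sigma$, where each row of $\Omega$ has at most $k$ non-zero entries, $\hat\Omega$ is the nodewise lasso, and $\xi_n=skL_n^3/n$.*

Case (c) with $k=3$ covers first-order autoregressive designs. For a single linear regression, inference beyond square-root sparsity under known or sparse precision matrices is due to Cai and Guo (2017) and Javanmard and Montanari (2018). Cai and Guo also show that square-root sparsity is a real barrier when the covariance is unknown and unstructured.

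**What happens if $s\log d$ exceeds $n$?**

Under Corollary 1(b), a prespecified coefficient of larger order than $n^{-1/2}$ is detected with probability tending to one. The next result shows that no method can extend this to $s\log d\gg n$.

**Theorem 3** *Take the Gaussian model with $\Sigma=I_d$ and $\bar K\ge2$. Consider testing $\beta_{11}=\dots=\beta_{K1}=0$ in $\Theta_s$.*

*(i) Fix $\gamma\in(0,1/2)$, and suppose $6\le s\le d^{1/2-\gamma}$ and $s\log d\ge n/\gamma$. For any test of uniform asymptotic level $\alpha$ and any positive $b_n=o(n^{-1/4})$, there are parameters in $\Theta_s$ with $K=2$ and $|\beta_{11}|=|\beta_{21}|=b_n$ at which the power is at most $\alpha+o(1)$.*

*(ii) For every $s$, some level-$\alpha$ test has power tending to one over $\max_j|\beta_{j1}|\ge b_n$ whenever $n^{1/4}b_n\to\infty$.*

## 4 NUMERICAL STRATEGIES

Given the pilot, Algorithm 1 solves one convex program per hypothesis. Algorithm 2 treats all $Kd$ hypotheses with one mixture fit on at most $\bar K$ covariates, followed by matrix products. Theorem 2 refers to the global maximizer of that low-dimensional likelihood.

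Like best-subset BIC, the pilot (5) is an exhaustive search. The thresholding pilot runs in polynomial time and needs no starting value. Theorem 2 also accepts penalized EM estimators, such as that of Zhang et al. (2020), in settings where they are consistent. For symmetric mixtures, Fan et al. (2018) give evidence that fast algorithms require more data than exhaustive search.

## 5 SUMMARY AND CONCLUSION

We have obtained uniform FWER control in sparse FMRs with growing dimension, unknown order and an arbitrary selector. In Gaussian models with known design covariance, the tests attain the information bound up to the optimal order of sparsity.

Uniformity has a price. We assume a bounded class with separated components and known constants $(\bar K,c_0)$, and our tail conditions are stronger than those needed in fixed dimension. Our variance benchmark is that of the full model, whereas pointwise results under consistent selection use that of the true sub-model. Whether efficient inference at nearly linear sparsity is possible for non-Gaussian kernels remains open.

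## APPENDIX A: REGULARITY CONDITIONS

Call $\theta=(\eta,\phi)$ *admissible* if $\phi\in[c_0/2,2/c_0]$ and $\eta$ lies in a fixed interval, usually $\mathbb R$, containing all linear predictors that can occur under $\Theta^+$. Write $\|f_\Psi-f_{\Psi'}\|_1=E\int|f(y;X,\Psi)-f(y;X,\Psi')|$. Let $M\ge1$ be a constant.

**(RC1)** $E\exp\{(u^\top X/M)^2\}\le2$ for all unit vectors $u$.

**(RC2)** The kernel is positive on a fixed support and twice continuously differentiable in $\theta$. For admissible $\theta,\theta'$ with $\|\theta-\theta'\|\le1/M$,

$$\int e^{\|\nabla\log h(y;\theta)\|/M}h(y;\theta)\le2,\qquad \int\frac{\|\nabla^kh(y;\theta')\|^2}{h(y;\theta)}\le M\quad(k=0,1,2).$$

**(RC3)** For $\Psi,\Psi'\in\Theta^+$, we have $\|f_\Psi-f_{\Psi'}\|_1\ge\rho(\Psi,\Psi')/M$ and $\lambda_{\min}\{I(\Psi)\}\ge1/M$.

For the normal kernel, the integrals in (RC2) are invariant under a common shift of $\eta,\eta'$. They are uniformly bounded once $M$ is large, since then $\phi'\le3\phi/2$ and the score is at most quadratic in $y-\eta$. For the binomial kernel with logit link, the first two derivatives of $\log h$ are bounded. Hence (RC2) holds in both cases.

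The next result verifies (RC3). Its compactness argument goes back to Chen (1995); see also Ho and Nguyen (2016).

**Proposition 3** *Assume (RC1) and (RC2). After enlarging $M$, (RC3) holds in either of the following cases.*

*(a) The dimension and design are fixed, the model is identifiable on $\Theta^+$, and $I(\Psi)$ is non-singular there.*

*(b) Every unit projection $u^\top X$ has a density bounded by $M$. Kernels at $2\bar K$ distinct values of $\theta$ are linearly independent, and so are the kernels together with their first derivatives at $\bar K$ distinct values. In this case the new constant does not depend on $d$ or on the design.*

The normal kernel has the independence properties in (b). Indeed, the relevant Fourier transforms are $1$, $it$ and $-t^2/2$ times $\exp(i\eta t-\phi t^2/2)$, and distinct exponentials of this form are linearly independent over the polynomials.

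The binomial kernel with at least $2\bar K-1$ trials also has them. A linear relation would give a combination of at most $2\bar K$ values and first derivatives that annihilates every polynomial of degree at most $2\bar K-1$. Hermite interpolation excludes this.

## APPENDIX B: PROOFS

To prove uniform statements, we argue along arbitrary sequences of models. In Theorems 1 and 2, we also fix an arbitrary sequence of realizations of $\mathcal D_1$ on which the assumed error bounds hold. Then $\hat K=K$ for large $n$, and $\mathcal G$ is non-random.

We use $z_m\le\sqrt{2\log(2m/\alpha)}\le C\sqrt{L_n}$ for $m\le\bar Kd$. The normal hazard rate is increasing and is at most $z+1$ at $z\ge0$. Therefore

$$\bar\Phi(z-x)\le\bar\Phi(z)e^{(z+1)x}\qquad(z,x\ge0).\tag{6}$$

Call $\zeta$ admissible if its weights are at least $c_0/2$ and each $\theta_j=(\eta_j,\phi_j)$ is admissible. These $\zeta$ form a convex set.

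**Lemma 2** *Assume (RC2). Let $\zeta,\zeta'$ be admissible, with $t=\|\zeta'-\zeta\|\le1/M$. If $Y\sim f(\cdot;\zeta')$, then $\|g(Y;\zeta)\|$ has sub-exponential norm at most $C$, and*

$$\|Eg(Y;\zeta)-\mathcal J(\zeta)(\zeta'-\zeta)\|\le Ct^2,\qquad\|\operatorname{Cov}g(Y;\zeta)-\mathcal J(\zeta)\|\le Ct.\tag{7}$$

*If (RC1) also holds and $\Psi,\Psi'\in\Theta^+$ have the same order, then*

$$\|I(\Psi)\|\le C,\qquad\|I(\Psi)-I(\Psi')\|+\|f_\Psi-f_{\Psi'}\|_1\le C\|\Psi-\Psi'\|.\tag{8}$$

**Proof of Lemma 2.** Under $f_\zeta$, the score $g$ is the conditional expectation of the complete-data score given $Y$. Jensen's inequality and (RC2) bound its sub-exponential norm. In particular, $\|\mathcal J\|\le C$.

Since $f_\zeta\ge(c_0/2)h(\cdot;\theta_j)$ for each $j$, (RC2) gives

$$\int\|\nabla^kf_{\zeta''}\|^2/f_\zeta\le C\qquad(k=0,1,2)$$

for every $\zeta''$ on the segment from $\zeta$ to $\zeta'$. The case $k=0$ and the Cauchy–Schwarz inequality transfer the sub-exponential bound to $f_{\zeta'}$.

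Taylor's formula with integral remainder gives, in $L^2(f_\zeta)$,

$$\|f_{\zeta'}/f_\zeta-1\|\le Ct,\qquad\|f_{\zeta'}/f_\zeta-1-g^\top(\zeta'-\zeta)\|\le Ct^2 .$$

The second bound implies $\int gf_\zeta=0$. Integrating the second difference against $g$, and the first against $gg^\top$, yields (7).

Finally, the $\zeta$-derivative of $gg^\top f$ is bounded by $C(\|\nabla^2f\|\|g\|+\|g\|^3f)$, whose integral is bounded. Also $\int\|\nabla f\|\le C$. Integrating along segments shows that $\mathcal J$ and $\zeta\mapsto f_\zeta\in L^1$ are Lipschitz. By (RC1), $\|D(X)u\|$ has sub-Gaussian norm at most $C\|u\|$, and (8) follows. ■

**Proof of Theorem 1.** Put $\Upsilon=\Psi_0-\hat\Psi$ and $t_i=\|D_i\Upsilon\|$. Accuracy gives $\|\Upsilon\|\le Cr_n$ and $\|\Upsilon\|_1\le C\sqrt s\,r_n$. Moreover,

$$L_n^4r_n^2=\frac{\sqrt n\,sL_n^2}{n_1}\cdot\frac{L_n^3}{\sqrt n}\to0.\tag{9}$$

In particular, $\hat\Psi\in\Theta^+$ for large $n$.

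*Step 1: Feasibility and variance.* Let $u_a^*=I(\hat\Psi)^{-1}e_a$, so $\|u_a^*\|\le M$. The entries of $\hat Iu_a^*$, and the quantities $u_a^{*\top}\hat Iu_a^*$ and $\hat I_{aa}$, are averages of independent variables with bounded sub-exponential norms. The variables $\|D_iu_a^*\|$ and $t_i/r_n$ have bounded sub-Gaussian norms.

Apply Bernstein's inequality and sub-Gaussian tail bounds, with a union bound over at most $C(dn)^2$ events. For large $C_0$, the following hold for all $a$ with probability tending to one: $u_a^*$ is feasible, and

$$u_a^{*\top}\hat Iu_a^*\le[I(\hat\Psi)^{-1}]_{aa}+\lambda,\quad\hat I_{aa}\le C,\quad\max_it_i\le Cr_n\sqrt{L_n},\quad\frac1N\sum_it_i^2\le Cr_n^2 .$$

Condition on covariates in this event. By (8) and (RC3), $\hat v_a\le v_a^0+O(r_n+\lambda)$ and $v_a^0\ge c$. This proves (iii). By Cauchy–Schwarz, we also have $\hat v_a\ge(e_a^\top\hat Iu_a)^2/\hat I_{aa}\ge c$.

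*Step 2: Bias.* Put $g_i=g(Y_i;D_i\hat\Psi)$ and $W_a=N^{-1/2}\sum_iu_a^\top D_i^\top(g_i-Eg_i)$. The vector $u_a$ is fixed under our conditioning. By (7),

$$\sqrt N(\tilde\beta_a-\beta_a^0)=W_a+\sqrt N(\hat Iu_a-e_a)^\top\Upsilon+O(\sqrt N\Lambda r_n^2).$$

The last two terms are bounded by

$$C\sqrt N(\lambda\sqrt s\,r_n+\Lambda r_n^2)\le C\sqrt n\,sL_n^{3/2}/n_1=o(L_n^{-1/2}).$$

By (7) and (9), $|\operatorname{Var}W_a-\hat v_a|\le C\Lambda^2r_n=o(1/L_n)$. Writing $\bar W_a$ for the standardized $W_a$, we obtain

$$t_a=\{1+o(1/L_n)\}\bar W_a+o(L_n^{-1/2}),\tag{10}$$

with non-random error bounds that are uniform in $a$.

*Step 3: Tails.* If $E\xi=0$ and $Ee^{|\xi|/b}\le2$, then $|Ee^{w\xi}-1|\le1/2$ for complex $|w|\le1/(2b)$. Cauchy's formula therefore bounds the $k$th cumulant of $\xi$ by $k!(2b)^k$. By Lemma 2, for $k\ge3$ the $k$th cumulant of $\bar W_a$ is at most, in absolute value,

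$$k!\,(C\Lambda)^kN^{1-k/2}\le k!/\Gamma^{k-2},\qquad\Gamma=c\sqrt N/\Lambda^3 .$$

For a standardized variable with this cumulant bound, the theorem of Rudzkis, Saulis and Statulevičius (Döring et al., 2022, Theorem 2.3) states that

$$P(\pm\bar W_a\ge x)=\bar\Phi(x)\,e^{O(x^3/\Gamma)}\{1+O((1+x)/\Gamma)\},\qquad0\le x\le c\Gamma,$$

with universal constants. For $x\le C\sqrt{L_n}$, we have $(1+x^3)/\Gamma\le CL_n^3/\sqrt n\to0$. Together with (10), this proves (i).

Using (6) as well, $P(|t_a|\ge z_m)\le(\alpha/m)\{1+o(1)\}$ uniformly in $a$ and $m\le\bar Kd$. Summing over $\mathcal G$ proves (ii). ■

**Proof of Lemma 1.** Let $Z$ be the latent label. Put

$$X^\perp=X-\Sigma V(V^\top\Sigma V)^{-1}U,\qquad e=Y-\beta_{Z0}-a_Z^\top U.$$

Given $Z=j$, the variable $e$ is $\delta_j^\top X$ plus independent $N(0,\phi_j)$ noise. Since $V^\top\Sigma\delta_j=0$, it is $N(0,\tau_j)$ and independent of $U$. This proves the first claim. Also $\operatorname{Cov}(X^\perp,e\mid Z=j)=\Sigma\delta_j$.

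Given $Z$, draw $e'\sim N(0,\tau_Z)$ independently of everything else. Set

$$T_j=1\{Z=j\}(e-e')/\tau_j,\qquad X^\circ=X^\perp-\Sigma\Delta T.$$

Given $Z=j$, the vector $(X^\circ,U,e)$ is centred and jointly normal, and $X^\circ$ is uncorrelated with $(U,e)$. Its covariance is

$$\Sigma^\perp-2\Sigma\delta_j\delta_j^\top\Sigma/\tau_j+2\Sigma\delta_j\delta_j^\top\Sigma/\tau_j=\Sigma^\perp.$$

This does not depend on $j$, so $X^\circ$ is independent of $(Z,U,Y)$. Bayes' formula gives $E(T\mid U,Y)=S$. The moment bounds follow from $\tau_j\ge c_0$. ■

**Proof of Theorem 2.** *Step 1: The reduced fit.* The vector $Va_j$ is the $\Sigma$-orthogonal projection of $\beta_j$ onto a space containing $\hat\beta_j$. Hence $\|\delta_j\|\le M\varepsilon_n$. It follows that $\Psi^*=(\pi,\tau,\beta_0,VA)$ is within $C\varepsilon_n$ of $\Psi_0$. For large $n$, $\vartheta$ therefore lies in the $r$-covariate class $\Theta(3c_0/4)$.

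By Lemma 1, the reduced model is correctly specified. Pass to a subsequence on which $r$ and $K$ are constant and $(\vartheta,V^\top\Sigma V)$ converges. On the compact parameter set, the log-density and its first three derivatives are bounded by a fixed polynomial in $\|U\|+|Y|$, which has bounded moments of every order.

The uniform law of large numbers, Pinsker's inequality and (RC3) give consistency of $\tilde\vartheta$. Separation of the components ensures that its labels are the correct ones. With probability tending to one, $\tilde\vartheta$ is interior and solves the score equations. Taylor expansion and Lyapunov's theorem show that $\sqrt N(\tilde\vartheta-\vartheta)$ is asymptotically normal, with the inverse information of the reduced model as covariance.

Let $C_j$ be the $a_j$ block of that inverse. Let $J=E(SS^\top)$, whose eigenvalues lie in $[c,C]$ because it is a diagonal block of the information matrix. By Lemma 1, $E(TS^\top)=J$.

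Stack the $U_i,T_i,X_i^\circ$ as rows of $\mathbf U,\mathbf T,\mathbf X^\circ$, and put $R=\mathbf T^\top\mathbf S(\mathbf S^\top\mathbf S)^{-1}$. By the polynomial bounds, replacing $\vartheta$ with $\tilde\vartheta$ changes each relevant sample average by $O_P(\|\tilde\vartheta-\vartheta\|)$. Chebyshev's inequality then gives

$$\|\hat J-J\|+\|\hat C_j-C_j\|+\|R-I_K\|=O_P(N^{-1/2}).\tag{11}$$

*Step 2: An exact decomposition.* The score for $a_j$ is $US_j$, so the score equations give $\mathbf U^\top\mathbf S=0$. Substituting (3) into (4) yields

$$\tilde B-B=V(\tilde A-A)+N^{-1/2}\Xi\hat J^{-1/2}+\Delta(R-I_K)+(\hat\Omega-\Omega)\Sigma\Delta R,\tag{12}$$

where $\Xi=\hat\Omega\mathbf X^{\circ\top}\mathbf S(\mathbf S^\top\mathbf S)^{-1/2}$.

The matrix $\mathbf S(\mathbf S^\top\mathbf S)^{-1/2}$ has orthonormal columns and depends only on $(U_i,Y_i)_i$. When it is undefined, replace it by any fixed matrix with orthonormal columns. By Lemma 1, $\Xi$ has independent $N(0,\hat\Omega\Sigma^\perp\hat\Omega^\top)$ columns and is independent of $(U_i,Y_i)_i$.

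*Step 3: Gaussian coupling.* Laws at vanishing Prokhorov distance can be coupled so that their difference tends to zero in probability (Strassen, 1965). We can therefore construct $Z_j^*\sim N(0,C_j)$, independent of $\Xi$, with $\|\sqrt N(\tilde a_j-a_j)-Z_j^*\|=o_P(1)$. Define

$$G_{jl}=V_l^\top Z_j^*+(\Xi J^{-1/2})_{lj}\sim N(0,v_{jl}),$$

where

$$v_{jl}=\sigma_l^2(J^{-1})_{jj}+V_l^\top C_jV_l,\qquad\sigma_l^2=\hat\Omega_l^\top\Sigma^\perp\hat\Omega_l .$$

By (11) and (12), the difference $\sqrt N(\tilde\beta_{jl}-\beta^0_{jl})-G_{jl}$ is a sum of four terms. Uniformly in $(j,l)$, they have sizes

$$o_P(1)\|V_l\|,\qquad O_P(\sqrt{L_n/N}),\qquad O_P(1)\|\Delta_l\|,\qquad O_P(\sqrt N\omega_n\varepsilon_n).$$

Now $\sum_l\|V_l\|^2\le\bar K$ and $\sum_l\|\Delta_l\|^2\le C\varepsilon_n^2$. Take $\kappa_l=\iota_n\|V_l\|+\varepsilon_n^{-1/2}\|\Delta_l\|$, with $\iota_n\to0$ slowly enough. There is then a non-random $b_n$ such that, with probability tending to one, for all $(j,l)$,

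$$|\sqrt N(\tilde\beta_{jl}-\beta^0_{jl})-G_{jl}|\le\kappa_l+b_n,\qquad\sum_l\kappa_l^2\to0,\qquad b_n\sqrt{L_n}\to0.\tag{13}$$

*Step 4: The variance.* Let the columns of $V_\perp$ be a basis of the $\Sigma$-orthogonal complement of the span of $V$. Parametrize the slopes as $Va_j+V_\perp w_j$.

Under $\Psi^*$, the vector $V_\perp^\top X$ is centred and independent of $(U,Y)$. The score for $w_j$ is $S_jV_\perp^\top X$. These scores are orthogonal to those of the reduced model and have covariance $J\otimes V_\perp^\top\Sigma V_\perp$. Also,

$$V_\perp(V_\perp^\top\Sigma V_\perp)^{-1}V_\perp^\top=\Omega-V(V^\top\Sigma V)^{-1}V^\top=\Omega\Sigma^\perp\Omega .$$

The $\beta_{jl}$ diagonal entry of $I(\Psi^*)^{-1}$ is therefore

$$(\Omega\Sigma^\perp\Omega)_{ll}(J^{-1})_{jj}+V_l^\top C_jV_l.$$

By (8) and (RC3), it follows that $v_{jl}=v^0_{jl}+O(\varepsilon_n+\omega_n)$. In particular, $c\le v_{jl}\le C$.

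Next, $N\hat\sigma_l^2$ has the law of $\sigma_l^2\chi^2_{N-r}$. A union bound and (11) give

$$\max_{j,l}|\hat v_{jl}/v_{jl}-1|=O_P(\sqrt{L_n/N})=o_P(1/L_n).\tag{14}$$

This proves the variance claim. Together with (13), it proves (i).

*Step 5: FWER control.* Let $m=|\mathcal G|$ and $z=z_m$. By (13) and (14), we may enlarge $b_n$, keeping $b_n\sqrt{L_n}\to0$, so that with probability tending to one, for all $(j,l)$,

$$|t_{jl}|\ge z\quad\Longrightarrow\quad|G_{jl}|/v_{jl}^{1/2}\ge z-C(\kappa_l+b_n).$$

By (6),

$$P\Big(\max_{\mathcal G}|t_{jl}|\ge z\Big)\le o(1)+\frac\alpha m\,e^{C(z+1)b_n}\sum_{(j,l)\in\mathcal G}e^{C(z+1)\kappa_l}.$$

The factor $e^{C(z+1)b_n}$ tends to one. Put $\bar\kappa=C(\sum_{\mathcal G}\kappa_l^2)^{1/2}$, which tends to zero. From $e^x-1\le xe^x$ and Cauchy–Schwarz, the sum is at most

$$m+\sqrt m\,(z+1)\bar\kappa\,e^{(z+1)\bar\kappa}.$$

Since $\sup_m(z_m+1)e^{z_m+1}/\sqrt m<\infty$, this is at most $m(1+C\bar\kappa)$ for large $n$. This proves (ii). ■

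**Proof of Proposition 1.** Round $\Psi_0$ to a grid point $\Psi^\circ$, keeping its zero slopes. For large $n$ we have $s\le n$, $\Psi^\circ\in\Theta_n$ and $\|\Psi^\circ-\Psi_0\|\le Cn^{-3/2}$. By (8), the two laws of $\mathcal D_1$ differ by $O(n^{-1/2})$ in total variation. We may therefore work under $\Psi^\circ$.

Fix $\Psi\in\Theta_n$, and write $q=q(\Psi)$ and $\rho=\rho(\Psi,\Psi^\circ)$. If $\hat\Psi=\Psi$, then $\{\ell(\Psi)-\ell(\Psi^\circ)\}/2\ge4(q-s)L_n$. The Hellinger affinity of the two one-observation laws is at most $\exp(-\|f_\Psi-f_{\Psi^\circ}\|_1^2/8)$. Markov's inequality and (RC3) give

$$P(\hat\Psi=\Psi)\le\exp\{-n_1\rho^2/(8M^2)+4(s-q)L_n\}.$$

For large $n$, the number of grid points with $q$ non-zero slopes is at most

$$\bar K(\bar Kd)^q(Cn^2)^{q+3\bar K}\le e^{(3q+9\bar K)L_n}.$$

Hence the points satisfying

$$n_1\rho^2/(8M^2)+qL_n/2\ge(4s+9\bar K+1)L_n$$

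are selected with total probability at most $\sum_{q\ge0}e^{-(1+q/2)L_n}\to0$. All other points have $\rho\le Cr_n$ and $q\le Cs$. ■

**Proof of Proposition 2.** Propositions 3 and 1 apply without covariates. They show that, with probability tending to one, the marginal fit has the correct order and error at most $C\sqrt{\log(n)/n_1}$.

Use Lemma 1 with $r=0$, so that $\Delta=B$. The matrix (4) then equals

$$BR+\Omega\mathbf X^{\circ\top}\mathbf S(\mathbf S^\top\mathbf S)^{-1}.$$

As for (11), the polynomial bounds and Chebyshev's inequality give $\|R-I_K\|\le C\sqrt{\log(n)/n_1}$ and $\lambda_{\min}(\mathbf S^\top\mathbf S)\ge cn_1$, with probability tending to one. The rows of $B$ are bounded. Given the responses, the entries of the second term are centred normal variables with variances at most $C/n_1$.

Thus all entries of $B$ are estimated within $C\sqrt{L_n/n_1}$, with probability tending to one. For $C_0>C$, thresholding removes every true zero and leaves an error of at most $(C_0+C)\sqrt{L_n/n_1}$ in each remaining entry. Hence $q(\hat\Psi)\le s$, and the errors in $\hat B$ and $\hat\phi$ are $O(r_n)$. ■

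**Proof of Corollary 1.** In all three cases, $n_1=o(n)$ and $r_n^2\le\xi_n^{3/4}$. So Proposition 1 applies. In case (a), $\sqrt n\,sL_n^2/n_1\le\xi_n^{3/4}$, and Theorem 1 applies. Case (b) is Theorem 2 with $\omega_n=0$.

For case (c), consider Gaussian designs with bounded spectrum and $k\log d=o(n_1)$. The nodewise lasso, with penalties a suitable multiple of $\sqrt{\log(d)/n_1}$, satisfies $\max_l\|\hat\Omega_l-\Omega_l\|=O_P(\sqrt{k\log(d)/n_1})$; see van de Geer et al. (2014, Theorem 2.4). Here

$$kL_n/n_1\le\xi_n^{3/4},\qquad\sqrt{kL_n/n_1}\;r_n\sqrt{nL_n}\le\xi_n^{1/4}.$$

Theorem 2 applies with $\omega_n$ a slowly diverging multiple of $\sqrt{kL_n/n_1}$. ■

**Proof of Theorem 3.** (i) We use a second-moment calculation of the kind used for global detection by Fan et al. (2018). Let $k=\lfloor s/2\rfloor-1\ge s/4$, and let $F$ be a uniform $k$-subset of $\{2,\dots,d\}$. For $0\le t\le1/4$, put $w=te_1+1_F/(2\sqrt k)$ and

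$$Y\mid X\sim\tfrac12N(w^\top X,1-\|w\|^2)+\tfrac12N(-w^\top X,1-\|w\|^2).$$

This model lies in $\Theta_s$. Let $\bar P_t$ be the law of the sample, averaged over $F$. Let $P_*$ be the law under which $X$ and $Y$ are independent and standard normal.

By Mehler's formula, the component with slope $w$ has one-observation likelihood ratio

$$\sum_{i\ge0}\|w\|^iH_i(w^\top X/\|w\|)H_i(Y)$$

with respect to $P_*$, where the $H_i$ are the orthonormal Hermite polynomials. Two such ratios have inner product $(1-w^\top w')^{-1}$. Averaging over signs gives $\{1-(w^\top w')^2\}^{-1}$.

For an independent copy $F'$, put $O=|F\cap F'|$. Then $w^\top w'=t^2+O/(4k)\le5/16$. Using $(1-x)^{-1}\le e^{2x}$ on $[0,1/2]$ and $O\le k$,

$$1+\chi^2(\bar P_t,P_*)=E\{1-(w^\top w')^2\}^{-n}\le e^{4nt^4}Ee^{nO/(4k)}.$$

Convex functions of a hypergeometric variable have expectation at most that under the corresponding binomial law (Hoeffding, 1963, Theorem 4). Since $n/(4k)\le\gamma\log d$ and $d\to\infty$,

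$$Ee^{nO/(4k)}\le\exp\{k^2d^\gamma/(d-1)\}\to1 .$$

Hence $\bar P_0$ and $\bar P_{b_n}$ both approach $P_*$ in total variation. The first is a mixture of null laws. The average power under the second is therefore at most $\alpha+o(1)$, and so is the power for some $F$.

(ii) The statistic $n^{-1}\sum_iY_i^2(X_{i1}^2-1)$ has mean $2\sum_j\pi_j\beta_{j1}^2$ and variance at most $C/n$. Reject when it exceeds $\sqrt{C/(\alpha n)}$. Chebyshev's inequality gives both the level and the power. ■

**Proof of Proposition 3.** We first treat (b). Suppose that no uniform constant exists. Then, along some sequence of dimensions and designs, one of the following holds:

- $\|f_{\Psi_n}-f_{\Psi_n'}\|_1/\rho_n\to0$, where $\rho_n=\rho(\Psi_n,\Psi_n')>0$;
- $u_n^\top I(\Psi_n)u_n\to0$ for some unit vectors $u_n$.

The slope blocks of $\Psi_n$ and $\Psi_n'$, or of $\Psi_n$ and $u_n$, span a space of dimension at most $2\bar K$. Express them in an orthonormal basis $Q_n$ of that space. The covariates then enter only through $W_n=Q_n^\top X$.

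Pass to a subsequence on which this dimension and the orders are constant, the parameters converge, and $W_n$ converges in law to some $W$. This is possible by compactness and (RC1). By Skorokhod's representation, we may assume $W_n\to W$ almost surely.

The density bound and the portmanteau theorem show that $W$ puts no mass on any affine hyperplane. Hence distinct limiting triples $(\beta_0,\beta,\phi)$ almost surely give distinct values of $(\beta_0+\beta^\top W,\phi)$.

Suppose the first alternative holds with $\rho_n$ bounded away from zero. Fatou's lemma gives $f(\cdot;W,\Psi)=f(\cdot;W,\Psi')$ almost surely. Linear independence of the kernels forces $\rho(\Psi,\Psi')=0$, a contradiction.

Otherwise we may assume $\rho_n\to0$, or that the second alternative holds. If $\rho_n\to0$, relabel and take a subsequential limit $u\ne0$ of $(\Psi_n'-\Psi_n)/\rho_n$. Continuous differentiability and Fatou's lemma give

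$$u^\top\nabla_\Psi f(y;W,\Psi)=0\quad\text{almost everywhere}.\tag{15}$$

Under the second alternative, (15) holds for a limit $u$ of $u_n$, because

$$\Big(E\int|u_n^\top\nabla_\Psi f|\Big)^2\le u_n^\top I(\Psi_n)u_n.$$

Linear independence of the kernels and their derivatives turns (15) into $D(W)u=0$ almost surely. Since $W$ charges no hyperplane, $u=0$, a contradiction.

For (a), run the same argument with $W_n=X$. Identifiability gives the first contradiction, and non-singularity of $I(\Psi)$ rules out (15). ■
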